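\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Much Can Other Sectors Help?\\
A Sharp $27/25$ Bound for Minimum Variance Portfolios in Gaussian Factor Models with Randomly Oriented Loadings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-task factor methods use the returns of other sectors to improve the minimum variance portfolio of a target sector. We ask how large the improvement can be, over all methods. We work in a Gaussian factor model with $p$ assets, $T$ independent periods, $p/T$ bounded away from zero, and $o(T)$ factors of arbitrary strengths. The standardized loadings have a uniformly random orientation, and the other sectors are linked to the target only through the factors. For a known error covariance matrix, we construct an explicit portfolio that uses the target sector alone and has no tuning parameter. Asymptotically, its out-of-sample variance is at most $\rho(p/T)$ times that of any multi-sector rule, including rules that observe the factors. The function $\rho$ has a closed form and increases to $27/25$. When $\log p=o(T)$, no single-sector rule has a smaller constant: two sectors and one factor at the detection threshold attain it. The bound also holds for an unknown, well-conditioned and sparse error covariance matrix when $p\asymp T$ and there are $o(T^{1/6})$ factors.
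\end{abstract}

\noindent{\bf Keywords}: Multi-task learning, Minimum variance portfolio, Weak factors, Spectral filter, Value of information

\section{Introduction}

Portfolios are often built one sector at a time from a short window of returns. Because sectors are exposed to common factors, the returns of other sectors carry information about the factor realizations that drove the target sector. \cite{fwy} turn this observation into a method. They fit a factor model in every sector, penalize the distances between the projections onto the estimated factor series, and compute each sector's minimum variance portfolio (MVP) from the result. They prove convergence rates, and in most of their experiments the portfolios are less risky than those based on sector-by-sector principal components.

That comparison is between two particular estimators. It does not say how much information there is to transfer. This paper studies the following question: \emph{by how much can other sectors, used in the best possible way, lower the out-of-sample variance of a sector's portfolio?}

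One might expect no finite limit. A factor can be too weak to detect in the target sector, account for most of the risk of a diversified portfolio there, and be measured almost exactly in another sector. We show that there is a limit and that it is small. Our setting is a Gaussian factor model with independent periods, in which the orientation of the standardized loadings is uniformly random and the other sectors are linked to the target only through the factors. The number of factors is $o(T)$, their strengths are unrestricted, and $\gamma=p/T$ is bounded away from zero and may diverge. The limit is
\begin{equation}\label{eq:rho}
\rho(\gamma)=1+\frac{4N}{(N+2)(N^2+1)^2},\qquad N=\frac{1+\sqrt{9+8\gamma^{-1/2}}}{2}.
\end{equation}
It increases to $27/25$ as $\gamma\to\infty$. In this model, therefore, other sectors can remove less than $3.8\%$ of the standard deviation of a well-chosen single-sector portfolio.

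The reason is that a sector supplies its own proxy for the factors that matter. If its diversified portfolio has a small factor exposure, there is little to hedge. If the exposure is large, the past returns of that portfolio track the relevant combination of factors. Outside information is useful only between these cases. The main work is to show that the loss does not accumulate over many factors of different strengths, and to find its exact size.

There are four contributions. (1) We determine the least variance that any multi-sector rule can reach. This floor applies to projection-penalized principal components with any penalty and any number of sectors. (2) For a known error covariance matrix, we give one explicit single-sector portfolio that is asymptotically within the factor $\rho(\gamma)$ of the floor for every loading matrix. It uses neither the number of factors nor their strengths. If all factor strengths are of larger order than $\sqrt\gamma$, a simpler single-sector portfolio reaches the floor itself. (3) When $\log p=o(T)$, we prove that $\rho(\gamma)$ cannot be improved by any single-sector rule, spectral or not. (4) We extend the upper bound to an unknown, well-conditioned and sparse error covariance matrix when $p\asymp T$ and the number of factors is $o(T^{1/6})$.

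The first related literature is on multi-task and transfer learning for principal components. Besides \cite{fwy}, \cite{he} use auxiliary panels to estimate weak factors and apply the estimates to minimum variance portfolios, and \cite{liu} give upper and lower rates for robust multi-task principal component analysis. These guarantees are convergence rates for estimators. They do not bound the gain in out-of-sample variance over all procedures. Factors observed only in the estimation window are privileged information in the sense of \cite{vapnik}, and \cite{bing} give prediction bounds, up to constants, for regression on latent factors. We know of no earlier sharp bound on the value of observing the factors that is uniform in their number and strength.

The second is on spectral shrinkage in spiked models, and it is technically the closest. \cite{lecoiu} compute the limiting risk of spectral filters in regression with a fixed number of fixed spikes and $p\asymp T$. They identify the best filter for each instance, which depends on the spikes and on the signal, and estimate it from data. \cite{lu} approximate such filters by Krylov methods. Our risk formula (Lemma~\ref{lem:risk}) is of the same kind, but it has to hold uniformly over unbounded spikes, a growing number of factors and unbounded $p/T$. Our benchmark is also stronger, since it consists of all rules that see the factors. The detection threshold is that of \cite{bbp}. Bayes limits for low-rank estimation with $p\asymp T$ are known \citep{miolane}. Our sharpness result also covers $p/T\to\infty$, and we prove it directly.

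The third is on high-dimensional portfolios. Standard approaches use principal components with thresholding \citep{poet,ding} or nonlinear shrinkage \citep{lw}. \cite{donoho} derive shrinkers that minimize a worst-case loss relative to the population optimum. \cite{chang} reach the population optimum with a refined interpolating portfolio when $p\gg T$ and the factors are sufficiently strong. We borrow the regression form of the MVP from \cite{kempf}. Combinations of ridge portfolios, which appear in our proof, are used by \cite{kelly}.

Section~\ref{sec:model} gives the model and the portfolio. Section~\ref{sec:theory} states the results, Section~\ref{sec:num} illustrates them, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\col(\cdot)$ for the column space, and $\langle x,x'\rangle_A=x^\top Ax'$, $\|x\|_A^2=x^\top Ax$. Scalars added to matrices are multiples of the identity. ``With high probability'' means with probability tending to one.

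\section{Multi-sector Factor Model}\label{sec:model}

\subsection{MVP Preliminaries}

The centered returns of the target sector follow
\begin{equation}
r_t=BF_t+e_t,\quad t=1,\dots,T,\qquad \Sigma_r=BB^\top+\Sigma_e ,
\end{equation}
where $B$ is $p\times K$. In matrix form, $R=BF^\top+E$, where $R$ is $p\times T$ and $F$ is $T\times K$. A portfolio is a vector $w\in\mathbb R^p$ with $1_p^\top w=1$, and its out-of-sample variance is $w^\top\Sigma_rw$.

Put $u=\Sigma_e^{-1/2}1_p/\|\Sigma_e^{-1/2}1_p\|$ and $\Pi=I-uu^\top$. When $K<p$, every loading matrix can be written, after a rotation of the factors, as
\begin{equation}\label{eq:load}
\Sigma_e^{-1/2}B=ua^\top+VD^{1/2},\qquad D=\mathrm{diag}(s_1,\dots,s_K),\quad V^\top V=I_K,\quad V^\top u=0 .
\end{equation}
The vector $a$ measures the factor exposure of the diversified portfolio proportional to $\Sigma_e^{-1}1_p$. We call $s_k\ge0$ the \emph{strength} of factor $k$ and $V$ the \emph{orientation}.

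Every portfolio has the form
\[
w(h)=\Sigma_e^{-1/2}(u-h)/\|\Sigma_e^{-1/2}1_p\|
\]
for a unique \emph{hedge} $h\perp u$. Its normalized variance is
\begin{equation}\label{eq:L}
L(h)=(1_p^\top\Sigma_e^{-1}1_p)\,w(h)^\top\Sigma_rw(h)=1+\|h\|^2+\|a-D^{1/2}V^\top h\|^2 .
\end{equation}

\subsection{Single-sector and Multi-sector Rules}

Let $\cA$ denote all auxiliary data. It may contain the returns of any number of other sectors, and it may contain $F$ itself. A \emph{multi-sector rule} is a portfolio of the $p$ target assets that is a measurable function of $(R,\cA)$. A \emph{single-sector rule} is a function of $R$ only. Both may be randomized. In our lower bounds, both may also use $a$, $D$ and $\Sigma_e$. The multi-task and pooled-sector portfolios of \cite{fwy} are multi-sector rules, however their tuning parameters are chosen.

\subsection{A Single-sector Portfolio}

Let $\gamma=p/T$ and $\eps=\gamma^{-1/2}$. The number $N\ge2$ in \eqref{eq:rho} solves $N(N-1)=2(1+\eps)$. Put
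\[
\alpha=\frac{N+1}{N^2+1},\qquad \beta=\frac1{N+1},\qquad \kappa=\alpha-\beta,
\]
and define the filter
\begin{equation}\label{eq:filter}
\eta_*(t)=\begin{cases}
\dfrac{\kappa}{1-\beta t+\beta^2}, & t\le 2,\\[3mm]
\dfrac{\ell-\alpha}{(\ell+\eps)(\ell-\beta)}, & t=\ell+1/\ell,\ \ \ell\ge1 .
\end{cases}
\end{equation}
Both branches equal $2\alpha/N$ at $t=2$. The proposed portfolio $\hat w$ is the output of Algorithm~\ref{alg} with $\eta=\eta_*$.

\begin{algorithm}[H]
\caption{Single-sector portfolio with filter $\eta$.}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $Y=T^{-1/2}\Sigma_e^{-1/2}R$, $\ y=Y^\top u$ and $X=\Pi Y$.
\STATE Diagonalize the $T\times T$ matrix $G=\eps\,(X^\top X-1-\gamma)$.
\STATE Return $w(h_\eta)$, where $h_\eta=\eps X\eta(G)y$.
\end{algorithmic}
\end{algorithm}

The algorithm is a regularized regression of the diversified portfolio's return $y$ on the zero-cost returns $X$. The scaling puts the upper edge of the noise eigenvalues of $G$ at $2$. A principal component method discards the eigenvectors below this edge. The filter $\eta_*$ keeps them with small weights, and this is how it hedges factors that produce no outlying eigenvalue.

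We also use a simpler filter $\eta_S$, intended for strong factors. It is zero for $t\le2$, equals $1/(\ell+\eps)$ at $t=\ell+1/\ell$ for $\ell\ge2$, and is linear on $[2,5/2]$.

\subsection{Error Covariance Matrix Estimation}\label{sec:cov}

If $\Sigma_e$ is unknown, we need an estimator that works for all factor strengths. We adapt the diversified projections of \cite{fanliao} and combine them with thresholding \citep{bickel}. Draw a $p\times n$ matrix $W$ of independent standard normal entries, where $n=\lceil T^{2/3}\rceil$. Regress $r_t$ on $W^\top r_t$ by least squares, and let $\hat\Gamma$ be the residual cross-product matrix divided by $T-n$. Set
\begin{equation}\label{eq:Se}
(\hat\Sigma_e)_{ij}=\hat\Gamma_{ij}\,\mathbf 1\{|\hat\Gamma_{ij}|>T^{-1/4}\},
\end{equation}
and use the identity matrix if the result is not positive definite.

\section{Asymptotic Theory}\label{sec:theory}

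All limits are taken as $T\to\infty$, and $p$, $K$, $a$, $D$ and $\Sigma_e$ may depend on $T$.

\begin{assumption}\label{a1}
The vectors $F_t\sim N(0,I_K)$ and $e_t\sim N(0,\Sigma_e)$, $t\le T$, are mutually independent, and $\Sigma_e$ is positive definite. In \eqref{eq:load}, $a$ and $D$ are deterministic, and $V$ is deterministic or independent of $(F,E)$.
\end{assumption}

\begin{assumption}\label{a2}
$1\le K=o(T)$ and $\liminf p/T>0$.
\end{assumption}

\begin{assumption}\label{a3}
(a) $V$ is uniformly distributed on the orthonormal $K$-frames of $u^\perp$. (b) Given $F$, the auxiliary data $\cA$ are independent of $(V,E)$.
\end{assumption}

No bound is placed on $a$ or $D$, so pervasive, weak and undetectable factors may occur together. The results hold along every sequence of parameters, and hence uniformly.

Assumption~\ref{a3}(a) says that the direction of the hedge has to be learned from returns. Some condition of this kind is needed in a lower bound, since a rule could otherwise guess the population MVP. It holds, conditionally on $a$ and $D$, when the columns of $B$ are independent with laws $N(m_k1_p,\sigma_k^2\Sigma_e)$. Lower bounds under this assumption also hold in the worst case over deterministic $V$. Assumption~\ref{a3}(b) says that the factors are the only link between the target and the other sectors. This is the link that the projection penalty is designed to use. The other sectors may have any distribution and any additional factors.

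Define the scaled strengths $\ell_k=s_k/\sqrt\gamma$, so that $\ell_k=1$ is the detection threshold for $X$. Put
\[
\nu=\delta_0+\sum_{k=1}^Ka_k^2\,\delta_{\ell_k},\qquad \omega(\ell)=\frac{1+\eps\ell}{1+\eps\ell+\ell^2},
\]
where $\delta_\ell$ is the unit mass at $\ell$, and let
\begin{equation}
L_*=\int\omega\,d\nu=1+\sum_{k=1}^Ka_k^2\,\frac{s_k+\gamma}{s_k^2+s_k+\gamma}.
\end{equation}
The first theorem identifies $L_*$ as the floor for multi-task learning.

\begin{theorem}\label{thm:floor}
Suppose Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[(a)] The hedge $h$ of every multi-sector rule satisfies $L(h)\ge(1-o_p(1))L_*$.
\item[(b)] A rule that uses $R$, $F$ and $\Sigma_e$ attains $L(h)=(1+o_p(1))L_*$.
\end{itemize}
\end{theorem}

The population minimum of $L$ is $1+\sum_ka_k^2/(1+s_k)$, which can be far below $L_*$. The difference is the cost of estimating the loadings from $T$ periods, and other sectors cannot reduce it.

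We next compute the variance of a filtered portfolio. For $\ell\ge0$, let
\[
\mu_\ell(dt)=\frac{\sqrt{4-t^2}}{2\pi(1-\ell t+\ell^2)}\mathbf 1\{|t|<2\}\,dt+\mathbf 1\{\ell>1\}(1-\ell^{-2})\,\delta_{\ell+1/\ell}(dt).
\]
This is the limiting spectral measure of a spiked Wigner matrix in the direction of its spike \citep[see][]{noiry}. Define
\begin{equation}
\cD_\ell(\eta)=\Big(1-\ell\int\eta\,d\mu_\ell\Big)^2+(1+\eps\ell)\int\eta^2\,d\mu_\ell .
\end{equation}
A filter may depend on $\eps$. We call it \emph{regular} if $\eta(t)$ is continuous in $(\eps,t)\in[0,\infty)\times\mathbb R$, and $t^2\eta(t)-t$ extends to a finite continuous function on $[0,\infty)\times[1,\infty]$.

\begin{lemma}\label{lem:risk}
Under Assumptions \ref{a1} and \ref{a2}, every regular filter satisfies
\[
L(h_\eta)=\int\cD_\ell(\eta)\,\nu(d\ell)+o_p(L_*).
\]
\end{lemma}

By Jensen's inequality, $\min_\eta\cD_\ell(\eta)=\omega(\ell)$. Observing the factors is therefore worth as much as being allowed to choose a separate filter for each strength. The next lemma shows that one filter does almost as well at all strengths.

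\begin{lemma}\label{lem:ineq}
The filters $\eta_*$ and $\eta_S$ are regular. For every $\eps\ge0$:
\begin{itemize}
\item[(a)] $\cD_\ell(\eta_*)\le\rho(\gamma)\,\omega(\ell)$ for all $\ell\ge0$, with equality at $\ell=0$ and $\ell=1$;
\item[(b)] $\cD_0(\eta_S)=\omega(0)$, and $\cD_\ell(\eta_S)\le(1+\ell^{-2})\,\omega(\ell)$ for $\ell\ge2$.
\end{itemize}
\end{lemma}

Integrating Lemma~\ref{lem:ineq} against $\nu$, and applying Lemma~\ref{lem:risk} and Theorem~\ref{thm:floor}(a), gives the main result.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $\Sigma_e$ is known.
\begin{itemize}
\item[(a)] $L(h_{\eta_*})\le(\rho(\gamma)+o_p(1))L_*$. If Assumption \ref{a3} also holds, then for every multi-sector rule $w$,
\[
\frac{\hat w^\top\Sigma_r\hat w}{w^\top\Sigma_rw}\le\rho(\gamma)+o_p(1)\le\frac{27}{25}+o_p(1).
\]
\item[(b)] If $\ell_{\min}=\min_k\ell_k\ge2$, then $L(h_{\eta_S})\le(1+\ell_{\min}^{-2}+o_p(1))L_*$.
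\end{itemize}
\end{theorem}

By part (b), other sectors have no first-order value when $\min_ks_k/\sqrt{p/T}\to\infty$. For example, suppose that $\|\Sigma_e\|$ is bounded and that the Gram matrix of $(1_p,B)$ has smallest eigenvalue of order $p$. This is the pervasiveness condition of \cite{fwy}, extended to the budget vector. Then $\min_ks_k\gtrsim p$, so $\ell_{\min}\gtrsim\sqrt{pT}$.

The constant in part (a) is attained with one factor and two sectors.

\begin{theorem}\label{thm:sharp}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\log p=o(T)$. Let $K=1$, $s_1=\sqrt\gamma$ and $a^2=2N/(N^2-1)$.
\begin{itemize}
\item[(a)] Every single-sector rule satisfies $L(h)\ge(\rho(\gamma)-o_p(1))L_*$.
\item[(b)] Suppose a second sector has returns $1_{p'}F_t+e_t'$, where $p'\to\infty$ and the $e'_t\sim N(0,I_{p'})$ are independent of each other and of $(V,F,E)$. Then a two-sector rule attains $L(h)=(1+o_p(1))L_*$.
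\end{itemize}
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that $\rho(\gamma)$ is exactly the largest asymptotic gain from other sectors. They also show that $\hat w$ minimizes the worst-case ratio to the floor among all single-sector rules. As $\gamma\to\infty$, the extremal example has $a^2\to4/3$. The best normalized variance then tends to $9/5$ with one sector and to $5/3$ with two.

Finally, the upper bound does not require a known error covariance matrix.

\begin{theorem}\label{thm:feasible}
Suppose Assumptions \ref{a1} and \ref{a2} hold and $p=O(T)$.
\begin{itemize}
\item[(a)] Let $\hat\Sigma_e$ satisfy $\|\Sigma_e^{-1/2}\hat\Sigma_e\Sigma_e^{-1/2}-I\|=o_p(1)$. It may be computed from the same data. Lemma~\ref{lem:risk} and Theorem~\ref{thm:main} remain valid for the portfolios obtained by replacing $\Sigma_e$ with $\hat\Sigma_e$ throughout Algorithm~\ref{alg}.
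\item[(b)] The estimator \eqref{eq:Se} satisfies this condition if Assumption \ref{a3}(a) holds, $K=o(T^{1/6})$, the eigenvalues of $\Sigma_e$ are bounded away from zero and infinity, and, for some $q\in[0,1)$,
\[
k_q:=\max_i\sum_j|(\Sigma_e)_{ij}|^q=o(T^{(1-q)/4})\qquad(\text{with }0^0=0).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The theorems compare portfolios of the target assets. They do not bound the benefit of holding assets from other sectors. Nor do they cover idiosyncratic errors that are correlated across sectors, or prior information on the orientation, such as sparse loadings or firm characteristics.
\end{remark}

\section{Numerical Illustration}\label{sec:num}

The figures in this section come from the formulas; no simulation is involved. Table~\ref{tab} shows the largest possible gain at several aspect ratios.

\begin{table}[h]
\centering
\caption{The largest asymptotic gain from other sectors.}\label{tab}
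\begin{tabular}{lcccc}
\toprule
$p/T$ & $1/4$ & $1$ & $4$ & $\infty$\\ \midrule
Variance ratio $\rho$ & 1.0240 & 1.0393 & 1.0539 & 1.0800\\
Reduction in standard deviation, $1-\rho^{-1/2}$ & 1.18\% & 1.91\% & 2.59\% & 3.77\%\\
\bottomrule
\end{tabular}
\end{table}

The way in which estimates are turned into weights can matter much more. Take $K=1$, $\Sigma_e=I$, and fixed $\gamma$, $a$ and $s=s_1$. Suppose a multi-task procedure recovers $F$ without error, computes $\hat b=RF/\|F\|^2$, and uses the MVP of $\hat b\hat b^\top+I$. Its hedge is $(u^\top\hat b)\Pi\hat b/(1+\|\Pi\hat b\|^2)$. By the law of large numbers, $u^\top\hat b\to a$, $V^\top\hat b\to\sqrt s$ and $\|\Pi\hat b\|^2\to s+\gamma$ in probability. Its normalized variance therefore tends to
\[
1+a^2\,\frac{(1+\gamma)^2+s+\gamma}{(1+s+\gamma)^2}.
\]
At $a^2=s=\gamma$ this exceeds $\gamma/4$, whereas $L_*<3$, so that $\hat w$ has normalized variance below $3.24$ with high probability. For large $\gamma$, the single-sector portfolio thus beats the plug-in portfolio with perfect factors by an arbitrarily large factor. The cause is noise in the estimated loadings, as in the dispersion bias of \cite{goldberg}. Differences between plug-in portfolios should therefore not be read as measurements of cross-sector information.

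\section{Conclusion}\label{sec:con}

Under Assumptions \ref{a1}--\ref{a3}, and with a known or suitably estimated error covariance matrix, an explicit single-sector portfolio is asymptotically within the factor $\rho(p/T)\le27/25$ of every multi-sector rule. The constant is attained by a factor at the detection threshold. A larger first-order gain over this portfolio must come from a feature outside the model, such as structured loadings, cross-sector dependence in the errors, or non-Gaussian or serially dependent returns. We have not determined the corresponding limits in those settings.

\appendix
\section{Proofs}

It suffices to prove each asymptotic statement along subsequences on which $\eps\to\eps_\infty\in[0,\infty)$. The letters $c$ and $C$ denote positive constants that do not depend on $T$, $a$ or $D$. Put $B_0=VD^{1/2}$ and $\Sigma=\Sigma_e^{-1/2}\Sigma_r\Sigma_e^{-1/2}$, so that $L(h)=\|u-h\|_\Sigma^2$.

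\subsection{Preliminaries}

For $0<|x|<1$, define the ridge filter $\eta_x(t)=1/(t+x+1/x)$. It satisfies
\begin{equation}\label{eq:res}
\eta_x-\eta_{x'}=(x-x')\Big(\frac1{xx'}-1\Big)\eta_x\eta_{x'} .
\end{equation}
For $x,x'\in(0,1)$, and for all $0<|x|,|x'|<1$ when $\ell\le1$, we have
\begin{equation}\label{eq:mom}
\int\eta_x\,d\mu_\ell=\frac{x}{1+x\ell},\qquad
\int\eta_x\eta_{x'}\,d\mu_\ell=\frac{xx'}{(1-xx')(1+x\ell)(1+x'\ell)} .
\end{equation}
The first formula implies the second by \eqref{eq:res} and continuity. For $\ell=0$ the first is the Stieltjes transform of the semicircle law. For $0<\ell<1$ it follows from $d\mu_\ell=-\ell^{-1}\eta_{-\ell}\,d\mu_0$, and for $\ell=1$ by dominated convergence. For $\ell>1$ it follows from
\begin{equation}\label{eq:split}
\mu_\ell=\ell^{-2}\mu_{1/\ell}+(1-\ell^{-2})\delta_{\ell+1/\ell}.
\end{equation}

We use three standard facts.
\begin{itemize}
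\item[(F1)] The singular values of an $n\times k$ standard Gaussian matrix, $n\ge k$, lie within $\sqrt k+r$ of $\sqrt n$ with probability at least $1-2e^{-r^2/2}$ \citep[Theorem II.13]{ds}.
\item[(F2)] Let $Z$ be $k\times T$, $k\le T$, with independent $N(0,1/T)$ entries, and let $A$ be symmetric and independent of $Z$. Then $\|ZAZ^\top-T^{-1}\tr A\|=O_p(\|A\|\sqrt{k/T})$. This is the Hanson--Wright inequality with a union bound over a $1/4$-net \citep[Chapters 4 and 6]{vershynin}.
\item[(F3)] Let $Z_2$ be $(p-K-1)\times T$ with independent $N(0,1/T)$ entries, and put $H=\eps(Z_2^\top Z_2-1-\gamma)$. The spectral distribution of $H$ converges weakly in probability. The limit is a rescaled Marchenko--Pastur law if $\eps_\infty>0$ \citep{mp}, and is $\mu_0$ if $\eps_\infty=0$ \citep{baiyin}. In both cases, $\eta_x$ has mean $x/(1-\eps_\infty x)$ under the limit law whenever $\eps_\infty x<1$.
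\end{itemize}

Let $\tau=4$ if $\eps_\infty=0$, and $\tau=2+\eps_\infty+1/\eps_\infty$ otherwise. Define $x_0\in(0,1)$ by $x_0+1/x_0=\tau$; then $\eps_\infty x_0<1$. By (F1) and $Z_2^\top Z_2\succeq0$, the spectrum of $H$ lies in $[1-\tau,9/4]$ with high probability. Hence, for fixed $x,x'\in(0,x_0]$,
\begin{align}
T^{-1}\tr\eta_x(H)&=\frac{x}{1-\eps x}+o_p(1),\label{eq:tr1}\\
T^{-1}\tr\big[\eta_x(H)\,\eps^2Z_2^\top Z_2\,\eta_{x'}(H)\big]&=\frac{xx'}{1-xx'}+o_p(1).\label{eq:tr2}
\end{align}
Formula \eqref{eq:tr1} also holds at $x=-1/2$. To obtain \eqref{eq:tr2}, note that $\eps^2Z_2^\top Z_2=\eps H+1+\eps^2$ and that
\[
(\eps t+1+\eps^2)\eta_x(t)=\eps+(1-\eps x)(1-\eps/x)\eta_x(t).
\]
The limiting mean of this function is $x$, and \eqref{eq:res} gives the claim.

\subsection{Proof of Theorem \ref{thm:floor}}

Let $\hat B=\Pi\Sigma_e^{-1/2}RF(F^\top F)^{-1}=B_0+\Xi$, and let $P$ be the projection onto $\col(\hat B)$, which has rank $K$ almost surely. Given $(V,F)$, the matrix $\Xi(F^\top F)^{1/2}$ has independent $N(0,\Pi)$ columns. By (F1) and $K=o(T)$,
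\[
\|V^\top\Xi\|=o_p(1),\qquad \|\gamma^{-1}\Xi^\top\Xi-I\|=o_p(1).
\]

\emph{Step 1: the best hedge in $\col(\hat B)$.} Minimizing the quadratic \eqref{eq:L} gives
\[
L_P:=\min_{h\in\col(\hat B)}L(h)=1+a^\top(I+B_0^\top PB_0)^{-1}a .
\]
Since $\gamma$ is bounded below,
\[
\hat B^\top\hat B=(D+\gamma)^{1/2}(I+o_p(1))(D+\gamma)^{1/2},\qquad \hat B^\top B_0=D+\Xi^\top VD^{1/2},
\]
where the error is in spectral norm. Thus, uniformly in $b\in\mathbb R^K$,
\[
\|PB_0b\|=(1+o_p(1))\|(D+\gamma)^{-1/2}Db\|+o_p(1)\,\gamma^{-1/2}\|D^{1/2}b\| .
\]
Considering $s\le\gamma$ and $s>\gamma$ separately shows that $s/\gamma\le C\{1+s^2/(s+\gamma)\}$. Therefore
\[
b^\top(I+B_0^\top PB_0)b=(1+o_p(1))\,b^\top\{I+D^2(D+\gamma)^{-1}\}b
\]
uniformly in $b$. It follows that $L_P=(1+o_p(1))L_*$.

\emph{Step 2: other directions do not help.} By Assumption~\ref{a3} and $B_0^\top B_0=D$, the law of $V$ given $(R,F,\cA)$ has density proportional to $\exp\tr(B_0^\top\hat BF^\top F)$ with respect to the uniform law. It is therefore invariant under the rotations that fix $u$ and $\col(\hat B)$ pointwise. Averaging over these rotations shows that the hedge $h$ of any rule satisfies
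\[
\E\,\frac{\|B_0^\top(I-P)h\|^2}{\|h\|^2\,\|(I-P)B_0\|_F^2}\le\frac1{p-1-K},
\]
with $0/0=0$. Moreover, $(I-P)B_0=-(I-P)\Xi$ and $\|\Xi\|_F^2=O_p(K\gamma)$. Hence $\|B_0^\top(I-P)h\|=O_p(\sqrt{K/T})\|h\|$. The triangle inequality in \eqref{eq:L} gives
\[
L(Ph)^{1/2}\le L(h)^{1/2}+o_p(1)\|h\|\le(1+o_p(1))L(h)^{1/2}.
\]
With Step 1, this proves (a).

\emph{Step 3: attainment.} Hold out $n'$ periods, where $K\ll n'\ll T$, and compute $\hat B$ from the others. Step 1 still applies. By (F1), the held-out second moment of the standardized returns equals $(1+o_p(1))\Sigma$ as a quadratic form on the span of $u$ and $\hat B$. Minimizing it at $u-h$ over $h\in\col(\hat B)$ gives $L(h)=(1+o_p(1))L_P$. This proves (b). \qed

\subsection{Proof of Lemma \ref{lem:risk}}

Condition on $V$, and let $U$ be the span of $u$ and the columns of $V$. In coordinates adapted to $U\oplus U^\perp$,
\[
\Sigma=\begin{pmatrix}\Sigma_1&0\\0&I\end{pmatrix},\qquad
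Y=\begin{pmatrix}\Sigma_1^{1/2}Z_1\\ Z_2\end{pmatrix},\qquad
G=H+\eps Z_1^\top\Sigma_1^{1/2}\Pi\Sigma_1^{1/2}Z_1\succeq H .
\]
Here $Z_1$ and $Z_2$ have independent $N(0,1/T)$ entries, $Z_1$ has $K+1$ rows, and $\Pi$ also denotes its own restriction to $U$. We work on the event that $1-\tau\preceq H\preceq9/4$ and all singular values of $Z_1$ lie in $[1/2,2]$. This event has high probability.

\emph{Step 1: ridge filters.} Fix $x\in(0,x_0]$. Put $z=(x+1/x)/\eps-1-\gamma$ and $g_x=\eps\eta_x(G)y$, so that $(X^\top X+z)g_x=y$. Write
\[
u-h_{\eta_x}=u-Xg_x=(q_x,\,-Z_2g_x),\qquad q_x=u-\Pi\Sigma_1^{1/2}Z_1g_x\in U .
\]
We have $Y^\top(u-Xg_x)=zg_x$. In block form this reads
\begin{equation}\label{eq:gx}
g_x=\eps\,\eta_x(H)Z_1^\top\Sigma_1^{1/2}q_x .
\end{equation}
By (F2) and \eqref{eq:tr1}, $\eps Z_1\eta_x(H)Z_1^\top=m(I+\Delta)$, where $m=\eps x/(1-\eps x)>0$ and $\|\Delta\|=o_p(1)$. Thus
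\[
u^\top q_x=1,\qquad \Pi\big(I+m\Sigma_1+m\Sigma_1^{1/2}\Delta\Sigma_1^{1/2}\big)q_x=0 .
\]
Let $\bar q_x$ solve the same equations with $\Delta=0$, and put $d=q_x-\bar q_x\perp u$. Subtraction gives
\[
d^\top(I+m\Sigma_1)d=-m\,d^\top\Sigma_1^{1/2}\Delta\Sigma_1^{1/2}q_x .
\]
Hence $\|d\|_\Sigma\le\|\Delta\|\,\|q_x\|_\Sigma$, and so $\|d\|_\Sigma=o_p(1)\|\bar q_x\|_\Sigma$. This bound does not involve the size of $a$ or $D$.

The matrix $I+m\Sigma_1$ is proportional to $I+\eps x(\Sigma_1-I)$. Solving for $\bar q_x$ therefore gives
\[
\bar q_x=u-\sum_k\frac{\eps x\,a_k\sqrt{s_k}}{1+x\ell_k}V_k,\qquad
\langle\bar q_x,\bar q_{x'}\rangle_\Sigma=\int\frac{1+\eps\ell xx'}{(1+x\ell)(1+x'\ell)}\,\nu(d\ell),
\]
where $V_k$ is the $k$th column of $V$. In particular, $\|\bar q_x\|^2_\Sigma\le C_xL_*$. By \eqref{eq:gx}, (F2) and \eqref{eq:tr2},
\[
g_x^\top Z_2^\top Z_2g_{x'}=\frac{xx'}{1-xx'}\langle q_x,q_{x'}\rangle_\Sigma+o_p(L_*).
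\]
Adding the two blocks yields
\begin{equation}\label{eq:kernel}
\langle u-h_{\eta_x},u-h_{\eta_{x'}}\rangle_\Sigma=\int\frac{1+\eps\ell xx'}{(1-xx')(1+x\ell)(1+x'\ell)}\,\nu(d\ell)+o_p(L_*).
\end{equation}
By \eqref{eq:mom}, the integrand equals
\[
\Big(1-\ell\int\eta_x\,d\mu_\ell\Big)\Big(1-\ell\int\eta_{x'}\,d\mu_\ell\Big)+(1+\eps\ell)\int\eta_x\eta_{x'}\,d\mu_\ell .
\]
The lemma therefore holds for every fixed finite combination $\sum_ic_i\eta_{x_i}$ with $\sum_ic_i=1$ and $x_i\in(0,x_0]$.

\emph{Step 2: continuity in the filter.} For a function $f$, put $\|f\|_\circ=\sup_{t\ge1-\tau}(t+\tau)^2|f(t)|$. For $g\in\mathbb R^T$, write $\eps Xg=(h_1,\eps Z_2g)$. Then $Z_1^\top\Sigma_1^{1/2}h_1=(G-H)g$. Since $G+\tau\succeq I$, and $\|H\|$ and $\eps\|Z_2\|$ are bounded,
\[
\|\eps Xg\|_\Sigma\le2\|(G-H)g\|+C\|g\|\le C\|(G+\tau)g\| .
\]
Take $g=f(G)y$. By \eqref{eq:gx} at $x_0$, we have $\|(G+\tau)^{-1}y\|=\|g_{x_0}\|/\eps\le2\|q_{x_0}\|_\Sigma$. So, with high probability and for all $f$,
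\begin{equation}\label{eq:lip1}
\|h_f\|_\Sigma\le C\|f\|_\circ\|(G+\tau)^{-1}y\|\le C\|f\|_\circ L_*^{1/2}.
\end{equation}
On $[1-\tau,\infty)$ we have $|f|\le\|f\|_\circ\eta_{x_0}^2$ and $0<\eta_{x_0}\le1$. Also, \eqref{eq:mom} gives $\int\eta_{x_0}^2d\mu_\ell\le C(1+\ell)^{-2}$. Hence
\begin{equation}\label{eq:lip2}
\ell^2\Big(\int f\,d\mu_\ell\Big)^2+(1+\eps\ell)\int f^2d\mu_\ell\le C\|f\|_\circ^2\,\omega(\ell).
\end{equation}
By \eqref{eq:lip1} and \eqref{eq:lip2}, both $\{L(h_\eta)/L_*\}^{1/2}$ and $\{\int\cD_\ell(\eta)\,d\nu/L_*\}^{1/2}$ are $C$-Lipschitz functions of $\eta$ for $\|\cdot\|_\circ$.

\emph{Step 3: approximation.} Put $r=1/(t+\tau)\in[0,1]$. For a regular filter, $(t+\tau)^2(\eta-\eta_{x_0})$ is a continuous function of $r$, and it converges uniformly as $\eps\to\eps_\infty$. For $\eta=\eta_x$ with $x<x_0$, this function is $-\theta/(1+\theta r)$, where $\theta=x+1/x-\tau$ ranges over $(0,\infty)$. These functions span a dense subspace of $C[0,1]$: expanding in small $\theta$ shows that a signed measure annihilating them has all moments equal to zero. Thus, for any tolerance, a fixed combination from Step 1 is within that tolerance of $\eta$ in $\|\cdot\|_\circ$ for all large $T$. Step 2 completes the proof. \qed

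\subsection{Proof of Lemma \ref{lem:ineq}}

For $t=\lambda+1/\lambda$ with $0<\lambda\le1$,
\[
t\eta_*(t)=\frac{(1+\lambda^2)(1-\alpha\lambda)}{(1+\eps\lambda)(1-\beta\lambda)} .
\]
This rational function equals one at $\lambda=0$, so $t(t\eta_*(t)-1)$ extends continuously to $\lambda=0$, jointly in $\eps$. Thus $\eta_*$ is regular. The same argument, with $\alpha$ and $\beta$ replaced by zero, applies to $\eta_S$.

\emph{Step 1: strengths $\ell\le1$.} Write $\rho=\rho(\gamma)$ and $\psi=\kappa^2/(1-\beta^2)$. Substituting the definitions gives
\[
\kappa=\frac{2N}{(N+1)(N^2+1)},\qquad
\rho=1+\psi=\frac{(N+1)^3(N^2-N+2)}{(N+2)(N^2+1)^2},
\]
\[
2+\eps=\frac{N^2-N+2}2,\qquad 2+\eps\beta=\frac{N+2}2,\qquad 2\beta+\eps=\frac{(N-1)^2(N+2)}{2(N+1)} .
\]
With $A=2N(N+1)/(N^2+1)^2$, these imply
\begin{equation}\label{eq:three}
2\kappa-\psi(2\beta+\eps)=A,\qquad \rho(1-\beta^2)=(2+\eps)A,\qquad \rho\beta(2+\eps\beta)=(2+\eps)\alpha^2 .
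\end{equation}
On $[-2,2]$ we have $\eta_*=-(\kappa/\beta)\eta_{-\beta}$. For $\ell\le1$, \eqref{eq:mom} gives
\begin{equation}\label{eq:star}
\int\eta_*\,d\mu_\ell=\frac{\kappa}{1-\beta\ell},\qquad \int\eta_*^2\,d\mu_\ell=\frac{\psi}{(1-\beta\ell)^2},
\end{equation}
so $\cD_\ell(\eta_*)=\{(1-\alpha\ell)^2+\psi(1+\eps\ell)\}/(1-\beta\ell)^2$. Multiplying $\rho\,\omega(\ell)-\cD_\ell(\eta_*)$ by its positive denominators, we obtain
\begin{multline}\label{eq:quartic}
\rho(1+\eps\ell)(1-\beta\ell)^2-(1+\eps\ell+\ell^2)\{(1-\alpha\ell)^2+\psi(1+\eps\ell)\}\\
=\alpha^2\,\ell\,(1-\ell)^2\Big(\frac{2N}{N+1}-\ell\Big).
\end{multline}
Indeed, the left side has constant term zero and leading coefficient $-\alpha^2$. By \eqref{eq:three}, its coefficients of $\ell$, $\ell^2$ and $\ell^3$ are $A$, $-2A-\alpha^2$ and $A+2\alpha^2$, and $A/\alpha^2=2N/(N+1)$. The right side of \eqref{eq:quartic} is nonnegative on $[0,1]$ and vanishes at both endpoints. This proves (a) for $\ell\le1$.

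\emph{Step 2: reflection at the threshold.} Let $\ell>1$, $\lambda=1/\ell$ and $\phi=1-\lambda\int\eta\,d\mu_\lambda$. We claim that
\begin{equation}\label{eq:reflect}
\eta(\ell+1/\ell)=\frac{\phi}{\ell+\eps}\quad\Longrightarrow\quad\frac{\cD_\ell(\eta)}{\omega(\ell)}=\frac{\cD_\lambda(\eta)}{\omega(\lambda)} .
\end{equation}
Put $\theta=\lambda(\lambda+\eps)/(1+\eps\lambda)$. Then $\omega(\ell)=\theta\omega(\lambda)$, and \eqref{eq:split} gives
\[
1-\ell\int\eta\,d\mu_\ell=\theta\phi,\qquad
(1+\eps\ell)\int\eta^2d\mu_\ell=\theta(1+\eps\lambda)\int\eta^2d\mu_\lambda+\theta(1-\theta)\phi^2 .
\]
Hence $\cD_\ell(\eta)=\theta\cD_\lambda(\eta)$, which proves the claim.

For $\eta_*$, \eqref{eq:star} gives $\phi=(\ell-\alpha)/(\ell-\beta)$. The hypothesis of \eqref{eq:reflect} is then the second branch of \eqref{eq:filter}, and (a) follows from Step 1. For $\eta_S$ and $\ell\ge2$, we have $\phi=1$ and $\cD_\lambda(\eta_S)=1$, so the ratio in \eqref{eq:reflect} is $1/\omega(\lambda)\le1+\lambda^2$. Finally, $\cD_0(\eta_S)=1=\omega(0)$. \qed

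\subsection{Proof of Theorem \ref{thm:sharp}}

Write $v=V$, $s=s_1=1/\eps$ and $\Lambda=1+a^2+s$. Both $\Lambda/s$ and $L_*$ are bounded. Put $\zeta_0=\Lambda(1+s)$. Since $a^2(1+\eps)=N^2/(N+1)$,
\[
\eps(\zeta_0-1-\gamma)=2+a^2(1+\eps)=\beta+1/\beta\ge10/3 .
\]

\emph{Step 1: an event determined by the data.} Let $\cE=\{G\preceq5/2,\ \|y\|\le2\}$. Here $G=H+(1+\eps)z_1z_1^\top$, where $z_1\sim N(0,I_T/T)$ is independent of $H$. By (F2) and \eqref{eq:tr1} at $x=-1/2$,
\[
(1+\eps)\,z_1^\top(5/2-H)^{-1}z_1=\frac{1+\eps}{2+\eps}+o_p(1).
\]
The limit is below one, so $G\preceq5/2$ with high probability. Also $\|y\|^2=1+a^2+o_p(1)$ and $a^2\le4/3$. Thus $\mathbb P(\cE)\to1$. On $\cE$, define
\[
Q=(\zeta_0-XX^\top)^{-1},\qquad \bar v=as^{-1/2}QXy=as^{-1/2}\,\eps X(\beta+1/\beta-G)^{-1}y,
\]
and set both to zero off $\cE$. Then $\|Q\|\le2\eps$ and $\|\bar v\|\le C\sqrt\eps$.

\emph{Step 2: the posterior in any one direction.} Let
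\[
M=\sup_g\ \big[\E\{g^\top(v-\bar v)\}^2\big]^{1/2}<\infty,
\]
where $g\perp u$ ranges over the measurable functions of $Y$ with $\|g\|\le\mathbf 1_{\cE}$. We show that $M=o(\sqrt\eps)$.

Given $Y$, the vector $v$ has density proportional to $e^{\Phi}$ on the unit sphere of $u^\perp$, where
\[
\Phi(v)=\frac{T}{2\Lambda}\|ay+\sqrt sX^\top v\|^2,\qquad
\nabla\Phi=\frac{Ts}{\Lambda}\big(as^{-1/2}Xy+XX^\top v\big).
\]
Put $f(v)=g^\top(v-\bar v)$ and $k=Qg\perp u$. The tangent field $k-(k^\top v)v$ has divergence $-(p-2)k^\top v$ on this sphere. Applying the divergence theorem to $fe^\Phi$ times this field gives
\begin{equation}\label{eq:stein}
\E\Big[g^\top\{k-(k^\top v)v\}+f\,\{k^\top\nabla\Phi-(k^\top v)(v^\top\nabla\Phi+p-2)\}\Big]=0 .
\end{equation}
Define
\[
\zeta=\frac{\Lambda}{Ts}(v^\top\nabla\Phi+p-2)=\|X^\top v\|^2+as^{-1/2}y^\top X^\top v+\frac{\Lambda(p-2)}{Ts},\qquad \xi=\eps(\zeta-\zeta_0).
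\]
The second pair of braces in \eqref{eq:stein} equals $-(Ts/\Lambda)(f+\xi\,k^\top v/\eps)$. The vector $g'=k/(2\eps)$ is admissible in the definition of $M$, and we obtain
\begin{equation}\label{eq:boot}
\E f^2\le C\eps/T+2\,\E|f\,\xi\,g'^\top v| .
\end{equation}

Under the joint law of $(v,Y)$, the pairs $\sqrt T(y_t,(X^\top v)_t)$ are independent centered normal vectors with variances $1+a^2$ and $1+s$ and covariance $a\sqrt s$. Since $\gamma=s^2$, it follows that $\E\zeta=\zeta_0-2\Lambda/(Ts)$. Moreover, $\xi-\E\xi$ is an average of $T$ independent centered variables with bounded subexponential norms. Fix $\theta\in(0,1/4)$. Bernstein's inequality gives
\[
\E\big[\xi^2\mathbf 1\{|\xi|>\theta\}\big]\le Ce^{-c_\theta T}=o(\eps),
\]
where the last step uses $\log p=o(T)$. We also have $|g'^\top v|\le1$ and $\{\E(g'^\top v)^2\}^{1/2}\le M+C\sqrt\eps$. Apply the Cauchy--Schwarz inequality in \eqref{eq:boot} and take the supremum over $g$:
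\[
M^2\le C\eps/T+2M\big\{\theta(M+C\sqrt\eps)+o(\sqrt\eps)\big\}.
\]
Thus $\limsup M/\sqrt\eps\le4C\theta$. Since $\theta$ is arbitrary, $M=o(\sqrt\eps)$.

\emph{Step 3: reduction to one filter.} Let $h$ be the hedge of a single-sector rule; if the rule is randomized, condition on the randomization. Let $h'$ be the projection of $h$ onto the line through $\bar v$. Then $(h-h')^\top\bar v=0$, and Step 2 gives $\sqrt s\,(h-h')^\top v=o_p(1)\|h\|$. By the triangle inequality in \eqref{eq:L},
\[
L(h)\ge(1-o_p(1))L(h').
\]
On $\cE$, the vector $h'$ is a multiple of $h_0=\eps\kappa X(1+\beta^2-\beta G)^{-1}y$. For $j\in\{0,1,2\}$, take the regular filter that equals $j\kappa/(1-\beta t+\beta^2)$ for $t\le5/2$, equals $1/t$ for $t\ge3$, and is linear in between. Its hedge is $jh_0$ on $\cE$. Lemma~\ref{lem:risk} and \eqref{eq:star} give $L(jh_0)=J(j)+o_p(1)$, where
\[
J(j)=1+j^2\psi+a^2\bigg\{\Big(1-\frac{j\kappa}{1-\beta}\Big)^2+\frac{(1+\eps)j^2\psi}{(1-\beta)^2}\bigg\}.
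\]
Both $L(jh_0)$ and $J(j)$ are quadratic in $j$, so their coefficients differ by $o_p(1)$. The coefficients of $J$ are bounded, and the leading one is bounded away from zero. Therefore $\min_{j\in\mathbb R}L(jh_0)=\min_jJ(j)+o_p(1)$.

Since $\kappa/(1-\beta)=2/(N^2+1)$ and $a^2(1+\eps)/(1-\beta)^2=N+1$,
\[
\tfrac12J'(1)=(N+2)\psi-a^2\,\frac{2(N^2-1)}{(N^2+1)^2}=0 .
\]
The minimum is thus $J(1)=\cD_0(\eta_*)+a^2\cD_1(\eta_*)$. By the equality cases of Lemma~\ref{lem:ineq}, this is $\rho L_*$, which proves (a).

\emph{Step 4: two sectors.} Let $\hat f\in\mathbb R^T$ be the equally weighted return series of the second sector, scaled to unit norm. Then $F^\top\hat f/\sqrt T=1+o_p(1)$, and $\hat f$ is independent of $(v,E)$. Hence $X\hat f$ is the sum of $(1+o_p(1))\sqrt s\,v$ and a $N(0,\Pi/T)$ vector independent of $v$. Take $h=bX\hat f$ with $b=as/(s^2+s+\gamma)$. Then
\[
L(h)=1+b^2(s+\gamma)+(a-bs)^2+o_p(1)=L_*+o_p(1),
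\]
which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:feasible}}

(a) We check that \eqref{eq:kernel} and \eqref{eq:lip1} remain valid; the rest of the proof of Lemma~\ref{lem:risk} is unchanged. Now $\eps_\infty>0$. For fixed $x\in(0,x_0]$, the number $z=(x+1/x)/\eps-1-\gamma$ is therefore positive and bounded away from zero and infinity. Put
\[
S_z=RR^\top/T+z\Sigma_e,\qquad \hat S_z=RR^\top/T+z\hat\Sigma_e .
\]
With filter $\eta_x$, the two versions of Algorithm~\ref{alg} return the minimum variance portfolios $w_x$ and $\hat w_x$ of these matrices.

For $b=(b_1,b_2)\in U\oplus U^\perp$, with high probability,
\[
\|Y^\top b\|\le C\|b\|_\Sigma,\qquad \|\Sigma_1^{1/2}b_1\|\le2\|Y^\top b\|+2\|Z_2\|\,\|b_2\|
\]
for all $b$. Hence $c\Sigma_r\preceq S_z\preceq C\Sigma_r$. The hypothesis on $\hat\Sigma_e$ gives $\|S_z^{-1/2}\hat S_zS_z^{-1/2}-I\|=o_p(1)$. For $d=\hat w_x-w_x$, the first-order conditions give $d^\top\hat S_zd=-d^\top(\hat S_z-S_z)w_x$. Therefore $\|d\|_{\Sigma_r}=o_p(1)\|w_x\|_{\Sigma_r}$, and \eqref{eq:kernel} is preserved.

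Next take $x=x_0$, and mark with hats the quantities computed from $\hat\Sigma_e$. We have $\hat G+\tau=\eps(\hat X^\top\hat X+z)\succeq I$ for large $T$. For $\hat h_f=\eps\hat Xf(\hat G)\hat y$, it follows that
\[
\hat h_f^\top(\hat Y\hat Y^\top+z)\hat h_f\le\|(\hat G+\tau)f(\hat G)\hat y\|^2\le\|f\|_\circ^2\,\|(\hat G+\tau)^{-1}\hat y\|^2
=\frac{\|f\|_\circ^2}{(\eps z)^2}\|\hat Y^\top(\hat u-\hat h_{\eta_{x_0}})\|^2 .
\]
In the original coordinates, adding $f$ to the filter thus moves the portfolio by at most $C\|f\|_\circ\|\hat w_{x_0}\|_{\hat S_z}$ in the $\hat S_z$-norm. This norm is equivalent to the $\Sigma_r$-norm with high probability, so the final bound in \eqref{eq:lip1} is preserved.

(b) Given $(V,W)$, let $\Gamma=\Cov(r_t\mid W^\top r_t)$. Then $(T-n)\hat\Gamma$ is Wishart with $T-n$ degrees of freedom and scale $\Gamma$. We first compare $\Gamma$ with $\Sigma_e$.

Let the columns of $O$ be an orthonormal basis of $\col(\Sigma_e^{1/2}(u,V))$, a space that contains $\col(B)$. The entries of $\Sigma_e^{1/2}u$ are at most $Cp^{-1/2}$. The matrix $V$ is uniform, and $\Sigma_e$ is well conditioned. Concentration on the sphere and a union bound therefore show that the largest squared row norm of $O$ is $O_p((K+\log p)/p)$.

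Let $+$ denote the pseudoinverse. The linear predictor $O(W^\top O)^+W^\top r_t$ has error $e_t-O(W^\top O)^+W^\top e_t$. By (F1), $\|(W^\top O)^+W^\top\|=O_p(\sqrt{p/n})$. Hence, uniformly in $i$,
\[
\Gamma_{ii}\le(\Sigma_e)_{ii}+O_p\big(\sqrt{(K+\log p)/n}\big).
\]
Conditioning on $F_t$ as well can only decrease the conditional covariance, so
\[
\Gamma\succeq\Sigma_e-\Theta,\qquad \Theta=\Sigma_eW(W^\top\Sigma_eW)^{-1}W^\top\Sigma_e .
\]
By (F1) and chi-square tail bounds, $\max_i\Theta_{ii}=O_p(n/p)$. The matrices $\Theta$ and $\Gamma-\Sigma_e+\Theta$ are positive semidefinite, so the entries of each are bounded by its largest diagonal entry. Bernstein's inequality for the Wishart entries now gives
\[
\max_{i,j}|(\hat\Gamma-\Sigma_e)_{ij}|=O_p\Big(\sqrt{\tfrac{K+\log p}{n}}+\tfrac np+\sqrt{\tfrac{\log p}{T}}\Big)=o_p(T^{-1/4}).
\]
When this maximum is at most $T^{-1/4}/2$, the error of each thresholded entry is at most $3\min\{|(\Sigma_e)_{ij}|,T^{-1/4}\}$. Summing along rows shows that, with high probability, the thresholded matrix is within $3k_qT^{-(1-q)/4}=o(1)$ of $\Sigma_e$ in spectral norm. In particular it is positive definite, and the condition in (a) holds. \qed

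\end{document}
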